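# The Price of Honest Uncertainty in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi and Samavi convert the size of a conformal prediction set into an uncertainty value by combining it with the marginal error level $\delta$. The value is honest among sets of a given size only if those sets themselves have error at most $\delta$. We ask how much this requirement can cost, and determine the worst case to within three labels for every number of labels $K$ and every $\delta\le 1/2$. If marginal coverage needs $\bar m\le K/4$ labels on average, coverage at every set size needs about $1+\sqrt{(1-\delta)(K-1)(\bar m-1)}$ in the worst case. We also find the worst cases for fixed-size sets and for coverage conditional on the input, and both are larger. The optimal bound is attained by randomly resizing the sets of any marginally valid predictor. A distribution-free version learns the resizing from calibration data, with an additive sampling error that is optimal up to logarithms.

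## Introduction

A prediction set tells its user which labels are plausible, and its size suggests how uncertain the model is. Conformal Prediction (CP) guarantees that the set contains the true label with probability at least $1-\delta$ on average over all cases. It makes no such promise for the cases that receive a particular size.

Consider a system that returns a list of diagnoses with 90% overall coverage. Its long lists may always be right while its single diagnoses are right only 85% of the time. A physician who attaches the nominal 10% risk to a single diagnosis then underestimates the risk in the cases that look safest.

This matters for the conformal model uncertainty of Karimi and Samavi (2023), which places CP on a common scale with Bayesian and evidential methods. Their value combines the size of the individual set with the marginal coverage probability. One could instead alter the sets until the value is honest at every size. *How much additional uncertainty must a model then report?*

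We make two contributions. (1) We find the worst-case price over its whole range, with a construction that attains it without retraining the model. The price begins as a square-root law and then joins, tangentially, the price of coverage conditional on the input. (2) We give a finite-sample version of the construction that requires no assumption on the distribution or the model.

## Background on Conformal Prediction

Let $(X,Y)\sim P$ take values in $\mathcal X\times\{1,\dots,K\}$, where $K\ge2$ and $\mathcal X$ has at least two points. Fix $0<\delta\le1/2$ and write
$$\beta=1-\delta,\qquad N=K-1 .$$
Split CP evaluates a fixed score function on $n$ calibration pairs. It returns the labels whose score is at most the $\lceil\beta(n+1)\rceil$-th smallest calibration score, or all labels if this rank exceeds $n$.

**Theorem 1 (Marginal Coverage; Papadopoulos et al. 2002; Vovk, Gammerman, and Shafer 2005; Lei et al. 2018).** *If the calibration and test pairs are i.i.d., the split conformal set contains the test label with probability at least $\beta$. If the scores are almost surely distinct, this probability is at most $\beta+1/(n+1)$.*

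For a set of size $m\ge1$, Karimi and Samavi assign uncertainty $1$ if the true label is missed and $\widehat u(m)=(m-\beta)/K$ if it is covered. Weighting these outcomes by Theorem 1 gives their marginal bounds. Both bounds lie within $1/(n+1)$ of the *reported uncertainty*
$$R(m)=\delta+\beta\,\widehat u(m).$$
They assign uncertainty $1$ to the empty set. Replacing it by the full set lowers both the report and the error, so we consider only nonempty sets.

From now on, a *predictor* $\mathcal C$ is a fixed, possibly randomized rule, such as a conformal predictor after calibration. Put $M=|\mathcal C(X)|$ and $e_m=P(Y\notin\mathcal C(X)\mid M=m)$. The actual average uncertainty among sets of size $m$ is
$$e_m+(1-e_m)\widehat u(m)=R(m)+(e_m-\delta)\bigl(1-\widehat u(m)\bigr).$$
The report is therefore never an understatement exactly when $e_m\le\delta$ for every size that occurs. We call such a predictor **size-valid**.

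We measure size by
$$A=\frac{M-1}{N}\in[0,1],\qquad S(\mathcal C)=\mathbb E A .$$
The mean report is $\delta+\beta(NS(\mathcal C)+\delta)/K$, so minimizing it is the same as minimizing $S$. We compare the infimum of $S$ over four classes of predictors.

| Infimum | Requirement |
|---|---|
| $S_{\rm marg}(P)$ | $P(Y\in\mathcal C(X))\ge\beta$ (marginal validity) |
| $S_{\rm size}(P)$ | size-validity |
| $S_{\rm cond}(P)$ | $P(Y\in\mathcal C(X)\mid X)\ge\beta$ almost surely |
| $S_{\rm fix}(P)$ | marginal validity with constant $M$ |

The last two are the familiar routes to size-validity. A valid fixed-size predictor is size-valid, and so is a deterministic predictor with coverage conditional on $X$.

## Related Work

Sadinle, Lei, and Wasserman (2019) identify the smallest marginally valid sets. Romano, Sesia, and Candès (2020) describe the smallest conditionally valid sets and imitate them with Adaptive Prediction Sets. Kiyani, Pappas, and Hassani (2024) optimize size under coverage constraints given by a fixed class of covariate shifts. In our problem the conditioning events are chosen by the predictor itself.

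Coverage conditional on size is the criterion behind the size-stratified diagnostic of Angelopoulos et al. (2021). They observe that conditional coverage is sufficient for it, and tune a regularizer to reduce its empirical violation. In one of their ImageNet settings, sets of 7 to 10 labels cover 71% of cases at a nominal 90%. Feldman, Bates, and Romano (2021) penalize dependence between coverage and interval length. Jung et al. (2023) obtain approximate coverage conditional on the score threshold, and Jin and Ren (2025) condition on selection events, which may involve preliminary prediction sets. These works do not determine the worst-case size of a size-valid predictor relative to a marginally valid one.

The closest comparison of this kind is by Lorieul, Joly, and Shasha (2021). They characterize when variable-size sets have lower error than fixed-size sets of the same mean size, and bound the gain from below. Correia et al. (2024) and Zhang and Bates (2026) relate mean set size to entropy and information gain. To our knowledge, none of the three worst-case curves below has been determined before.

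## Honest Uncertainty in Prediction Sets

For $0\le s\le\beta$, define
$$
\Psi(s)=\begin{cases}\frac14+\beta s,& s\le\frac12,\\ s(1+\beta-s),& s\ge\frac12,\end{cases}
\qquad
\Phi(s)=\begin{cases}\sqrt{\beta s},& s\le\frac1{4\beta},\\ \Psi(s),& s\ge\frac1{4\beta},\end{cases}
\qquad
\Theta(s)=\begin{cases}\frac12\sqrt{s/\delta},& s\le\delta,\\ \frac{s}{s+\delta},& s\ge\delta.\end{cases}
$$
Set all three equal to $\beta$ for $s>\beta$. They are continuous, nondecreasing and concave.

A *move* $(\ell,m')$ acts on a set of size $m$, where $0\le\ell\le m$ and $\max(\ell,1)\le m'\le K$. It keeps $\ell$ members chosen uniformly at random. It then adds uniformly random labels from the other $K-\ell$ until the size is $m'$. If the original set misses with probability $e$, the new set misses with probability
$$\frac{K-m'}{K-\ell}\Bigl(1-\frac{\ell}{m}+\frac{\ell}{m}\,e\Bigr),\tag{1}$$
where $0/0=0$. A *resizing* of $\mathcal C$ applies a random move whose distribution depends only on $M$.

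**Theorem 2 (Price of Honest Uncertainty).** *For every $s\in[0,\beta]$,*
$$\Phi(s)-\frac2N\ \le\ \sup_{P:\ S_{\rm marg}(P)\le s}S_{\rm size}(P)\ \le\ \Phi(s)+\frac1N .$$
*The same bounds hold for $S_{\rm cond}$ with $\Psi$ in place of $\Phi$, and for $S_{\rm fix}$ with $\Theta$ in place of $\Phi$.*

*Moreover, every marginally valid predictor $\mathcal C$ has a size-valid resizing with $S\le\Phi(S(\mathcal C))+1/N$. This resizing depends on $P$ only through the law of $M$ and the numbers $e_m$.*

*Proof.* We first treat size as a continuous variable. The main step is Step 3. It shows that an undercovered group and an overcovered group can always be handled at cost $\Phi$, either separately or by giving them a common size.

**Step 1: Coverage profiles.** A *profile* is a continuous, concave, nondecreasing function $F:[0,1]\to[0,1]$ with $F(1)=1$. It represents the coverage available at each normalized size. By concavity, $F(v)\ge v$, both $F(v)/v$ and $(1-F(v))/(1-v)$ are nonincreasing, and $F$ increases strictly until it reaches $1$.

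The *quantile* of $F$ is $q=\min\{v:F(v)\ge\beta\}\le\beta$. A *type* is a profile together with a current size $a\in[0,1]$. Its relative error is $w=(1-F(a))/\delta$. Every type satisfies
$$\beta a\ \ge\ q\bigl(1-(1-q)w\bigr).\tag{2}$$
This is trivial if $q=0$, so assume $q>0$, which gives $F(q)=\beta$.

- If $a\le q$, then $\delta w/(1-a)\ge\delta/(1-q)$. Hence $a\ge1-(1-q)w$, and (2) follows from $\beta a\ge qa$.
- If $a>q$, then $\beta a\ge qF(a)=q(1-\delta w)$, and (2) follows from $\delta\le1-q$.

**Step 2: Upper bounds for conditional and fixed-size coverage.** Consider a random type with $\mathbb Ea=s$ and $\mathbb Ew\le1$. We show that
$$\mathbb Eq\le\Psi(s)\qquad\text{and}\qquad \mathbb EF(\Theta(s))\ge\beta.\tag{3}$$
Both are immediate for $s\ge\beta$, so assume $s<\beta$.

For the first inequality, put $y=1-q\in[\delta,1]$. We claim that for every $p\in[\delta,1/2]$,
$$2p\le y+(2p-\delta)a+p^2w .$$
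If $w\ge1/y$, this follows from $y+p^2/y\ge2p$. Otherwise, replace $a$ by its lower bound $(1-y)(1-yw)/\beta$ from (2). The resulting expression is affine in $w\in[0,1/y]$ and is at least $2p$ at $w=1/y$. At $w=0$ it is affine in $y$, with value $2p$ at $y=\delta$ and value $1$ at $y=1$. This proves the claim. Averaging gives $\mathbb Eq\le(1-p)^2+(2p-\delta)s$, which equals $\Psi(s)$ at $p=\min(1/2,1-s)$.

For the second inequality, the case $s=0$ is immediate. For $0<v<1$, let
$$\kappa=\max_{v\le z\le1}\frac{z-v}{z^2}=\begin{cases}1/(4v),&v\le1/2,\\ 1-v,&v\ge1/2,\end{cases}$$
so that $\kappa\ge1-v$. With $e=1-F(a)\in[0,1-a]$, we have
$$1-F(v)\le(1-v)e+\kappa a.\tag{4}$$
Indeed, if $a\le v$, the left side is at most $(1-v)e/(1-a)\le(1-v)(e+a)$. If $a>v$, it is at most $1-(1-e)v/a$. This last expression is affine in $e$ and is bounded by the right side of (4) at both $e=0$ and $e=1-a$. For $v=\Theta(s)$ we have $\kappa s=\delta v$, so averaging (4) completes (3).

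Now let $F_x((m-1)/N)$ be the sum of the $m$ largest conditional label probabilities at $x$, and interpolate linearly. This is a profile, and every marginally valid predictor satisfies $\mathbb EF_X(A)\ge\beta$. Apply (3) to the type $(F_X,A)$. Returning the most probable labels, with the size randomized between the two grid points adjacent to $q$, gives $S_{\rm cond}\le\Psi(S_{\rm marg})$. Rounding the common size up gives $S_{\rm fix}\le\Theta(S_{\rm marg})+1/N$.

**Step 3: A balanced pair.** Take two types with positive weights $\rho$ and $\pi=1-\rho$ such that
$$F_0(a_0)<\beta<F_1(a_1),\qquad \rho F_0(a_0)+\pi F_1(a_1)=\beta.\tag{5}$$
Put $s=\rho a_0+\pi a_1$. Treating the types separately costs $\bar q=\rho q_0+\pi q_1$. Giving them a common size costs $v$, the quantile of $\rho F_0+\pi F_1$. We claim that
$$\min(\bar q,v)\le\Phi(s).\tag{6}$$

By (3), we may assume $\beta s<1/4$. If (6) fails, choose $t$ with $\sqrt{\beta s}<t<\min(\bar q,v,1/2)$. Then
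$$\rho F_0(t)+\pi F_1(t)<\beta.\tag{7}$$
We derive the contradiction $\beta s\ge t^2$ in four exhaustive cases. Expectations refer to the weights $(\rho,\pi)$, so $\mathbb Ew=1$.

*Case 1: $F_0(t)\le\beta$ and $F_1(t)\le\beta$.* Both quantiles are at least $t$. The right side of (2) increases with $q$ once it is positive, so $\beta a_i\ge t(1-(1-t)w_i)$ for both types. Averaging gives $\beta s\ge t^2$.

*Case 2: $F_0(t)>\beta$.* By (7), $q_0\le t<q_1$. Since $w_0>1>w_1$, the reweighted mean $\tilde q=\mathbb E[wq]$ is at most $\bar q$. By (2) and Jensen's inequality,
$$\beta s\ge\bar q-\mathbb E[w\,q(1-q)]\ge\bar q-\tilde q(1-\tilde q).$$
The right side is at least $\bar q^2$ if $\bar q\le1/2$, and exceeds $1/4$ otherwise. In either case it exceeds $t^2$.

*Case 3: $a_0\ge t$.* Using $\beta\ge q_0$, $\beta\ge t$ and $a_1\ge q_1$, we get $\beta s\ge\rho q_0t+\pi tq_1=t\bar q>t^2$.

*Case 4: $a_0<t$ and $F_1(t)>\beta$.* Define
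$$f=F_1(t),\qquad d=1-F_0(t),\qquad r=\frac{\rho(t-a_0)}{t},\qquad G=\frac{rtd}{1-t}.$$
Then $0<r\le\rho$, and (7) gives $d>\delta>1-f$. Concavity of $F_0$, followed by (5) and (7), yields
$$0<G\le\rho\bigl(F_0(t)-F_0(a_0)\bigr)<\pi\bigl(F_1(a_1)-f\bigr).$$
Hence $a_1>t$ and $f<1$. Also $\lambda:=G/(1-f)\le\pi$, and so $\nu:=1-r-\lambda\ge0$.

Concavity of $F_1$ gives $\pi a_1\ge\pi tF_1(a_1)/f\ge\pi t+tG/f$. Since $\rho a_0=(\rho-r)t$, we obtain
$$\frac st\ \ge\ 1-r+\frac Gf\ =\ \nu+\frac\lambda f.\tag{8}$$
From (7), $\lambda\le\pi$ and $d>1-f$, we also have
$$\delta\ \le\ \lambda(1-f)+(1-\lambda)d\ =\ \frac Gt+\nu d.\tag{9}$$

Suppose first that $td\le\beta\delta$. Since $f>\beta\ge1/2$, we have $f(1-f)\le\beta\delta$. By (9),
$$\frac\lambda f=\frac{G}{f(1-f)}\ge\frac{G}{\beta\delta}\ge\frac{t(\delta-\nu d)}{\beta\delta}\ge\frac t\beta-\nu .$$
Now (8) gives $\beta s\ge t^2$.

Suppose instead that $td>\beta\delta$, and put $g=\beta-t>0$. Then $\beta r\le G(1-t)/\delta=G+Gg/\delta$. Since $1-f\le\delta$ and $1-f\le f$, both $G/\delta$ and $G/f$ are at most $\lambda$. Inequality (9) and $d\le1-t$ give
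$$\lambda(f-\beta)\le(1-\lambda)(d-\delta)\le(1-\lambda)g.$$
Therefore
$$\beta\Bigl(r-\frac Gf\Bigr)\le\frac{G}{\delta}\,g+\frac Gf\,(f-\beta)\le\lambda g+(1-\lambda)g=g .$$
By (8), $\beta s/t\ge\beta-g=t$. This proves (6).

**Step 4: Resizing a predictor.** Let $\mathcal C$ be marginally valid. To each size $m$ that occurs, attach a type with $a=(m-1)/N$ as follows. If $1-e_m\le a$, take $F(v)=v$. Otherwise, interpolate linearly through $(0,0)$, $(a,1-e_m)$ and $(1,1)$, omitting the first point when $a=0$. In both cases $F$ is a profile and $F(a)\ge1-e_m$. Thus $\mathbb EF(a)\ge\beta$.

For every $m'$, some move to size $m'$ has coverage at least $F((m'-1)/N)$. In the first case use $\ell=0$, which has coverage $m'/K$. In the second case use $\ell=\min(m,m')$ and apply (1).

We now split the law of the type into two-point laws with a common mean, a classical device for moment problems (see Hoeffding 1955). While some type with $F(a)<\beta$ has mass left, some type with $F(a)>\beta$ does too. Remove mass from both, in the proportions (5), until one is exhausted. After at most $K$ rounds, all remaining types have $F(a)\ge\beta$. This splitting is implemented by randomization given $M$.

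Treat each pair by the cheaper option in (6). Give each remaining type its quantile, which satisfies $q\le\min(a,\beta)\le\Phi(a)$. By concavity of $\Phi$, the mean assigned size is at most $\Phi(S(\mathcal C))$.

Round every assigned size up to a multiple of $1/N$ and apply the corresponding move. Each output size is then a disjoint union of groups that each have coverage at least $\beta$. The resizing is size-valid, and rounding costs at most $1/N$. This proves the last assertion and the upper bound on $S_{\rm size}$.

**Step 5: Lower bounds.** Write $\eta=1/N$. Choose a multiple $a\in[0,1]$ of $\eta$, and choose $0\le\pi\le\beta-\delta\eta$. Put $e=\delta/(1-\pi)$, so that $e(1+\eta)\le1$. Consider a distribution with two inputs.

- The *easy* input has probability $1-\pi$. Its label is $1$ with probability $1-e$, and is otherwise uniform on the remaining labels. Label $1$ is a most probable label.
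- The *hard* input has probability $\pi$. Its label is uniform on $1+Na$ labels.

Returning $\{1\}$ on the easy input and the whole support on the hard input has error $\delta$. Hence $S_{\rm marg}\le\pi a$.

Put $q=\beta a-\delta\eta$. A set of normalized size $v$ has coverage at most
$$\beta+e(v-\pi)\ \text{ on the easy input},\qquad \beta+\frac{v-q}{a+\eta}\ \text{ on the hard input}.\tag{10}$$
It follows that $S_{\rm cond}\ge\pi(1-\pi+q)$.

If $\pi\le q$, the same bound holds for $S_{\rm size}$. Indeed, (10) shows that a size-valid predictor has $A\ge\pi$ almost surely. Its marginal validity implies
$$e(a+\eta)\,\mathbb E[(A-\pi)\mathbf 1_{\rm easy}]+\mathbb E[(A-q)\mathbf 1_{\rm hard}]\ge0 .$$
The first expectation is nonnegative and its coefficient is at most $1$. Replacing the coefficient by $1$ gives $\mathbb EA\ge\pi(1-\pi+q)$.

To choose the parameters, we may assume that the curve in question exceeds $2\eta$ at $s$, since otherwise there is nothing to prove. For $\Psi$, let $(\pi^*,a^*)$ be $(1/2,2s)$ if $s\le1/2$, and $(s,1)$ otherwise. For $\Phi$, use $(\sqrt{\beta s},\sqrt{s/\beta})$ if $\beta s<1/4$, and the same choice as for $\Psi$ otherwise.

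In each case $\pi^*a^*=s$, $\pi^*\le\beta$, and the curve equals $\pi^*(1-\pi^*+\beta a^*)$. In particular $\pi^*>\eta$. For $\Phi$ we also have $\pi^*\le\beta a^*$. Take $\pi=\pi^*-\eta$, and let $a$ be $a^*$ rounded down to the grid. Then $\pi a\le s$ and $q\ge\beta a^*-\eta$, so $\pi\le q$ where it is needed. Finally,
$$\pi(1-\pi+q)\ge(\pi^*-\eta)(1-\pi^*+\beta a^*),$$
which is at least the value of the curve minus $2\eta$.

For a fixed size $v$, averaging (10) shows that validity requires $v\ge xa/(x+a+\eta)$, where $x=\pi/\delta$. Let $a^*=\min(1,\sqrt{s/\delta})$ and $x^*=s/(\delta a^*)$. Then $\delta x^*\le\beta$ and $\Theta(s)=x^*a^*/(x^*+a^*)$, so $x^*,a^*>2\eta$. Taking $x=x^*-\eta$ and rounding $a^*$ down gives $\pi a\le s$ and
$$v\ge\frac{(x^*-\eta)(a^*-\eta)}{x^*+a^*}\ge\Theta(s)-\eta .\qquad\square$$

### Learning the Resizing from Calibration Data

Let $\mathcal C$ be any fixed predictor, and suppose we have $n$ fresh i.i.d. labeled examples. For $\varepsilon,\gamma\in(0,1)$, put
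$$J=2+\Bigl\lceil\frac{\log N}{\log(1+\varepsilon)}\Bigr\rceil,\qquad \tau=\sqrt{\frac{\log(4J/\gamma)}{n}} .$$
The learned predictor $\widehat{\mathcal C}$ is built in three steps.

1. If $M>1$, add random labels until $M-1$ reaches the nearest value, at or above it, of the form $\min(N,\lfloor(1+\varepsilon)^j\rfloor)$ with $j\ge0$ an integer. The result $\mathcal C'$ has at most $J$ possible sizes and satisfies $S(\mathcal C')\le(1+\varepsilon)S(\mathcal C)$.
2. Sort the examples into at most $2J$ cells, according to the size of $\mathcal C'$ and whether it covers. From the empirical frequency $\widehat p_c$ of cell $c$, form $p_c^\pm=(\sqrt{\widehat p_c}\pm\tau)_+^2$.
3. For a resizing of $\mathcal C'$, let $T_{cm}$ be the probability of output size $m$ given cell $c$. Let $B_{cm}$ be the probability of that size together with a miss. By (1) with $e\in\{0,1\}$, both are known linear functions of the move probabilities. Solve the linear program
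$$\min\ \sum_{c,m}p_c^+T_{cm}\frac{m-1}{N}\quad\text{subject to}\quad\sum_cp_c^+B_{cm}\le\delta\sum_cp_c^-T_{cm}\quad\text{for all }m.\tag{11}$$

The program is feasible, because always returning the full set satisfies its constraints.

**Theorem 3 (Finite-Sample Honest Uncertainty).** *Let $\alpha=P(Y\notin\mathcal C(X))$ and $\xi=(\alpha/\delta-1)_+$. For every $P$, with probability at least $1-\gamma$, the predictor $\widehat{\mathcal C}$ is size-valid and*
$$S(\widehat{\mathcal C})\le(1+\varepsilon)\,\Phi(S(\mathcal C))+\xi+\frac3N+13\sqrt{\frac{2J\log(4J/\gamma)}{n\delta}} .$$

*Conversely, let $K\ge3$, and consider any learning procedure whose output is size-valid with probability at least $3/4$ under every $P$. For some $P$ with $S_{\rm marg}(P)=0$, its output has $S\ge\min\{1/4,\ 1/(8\sqrt{n\delta})\}$ with probability at least $1/2$.*

*Proof.* Let $p_c$ be the true cell probabilities. The binomial inequality of Okamoto (1958) gives $\Pr(|\sqrt{\widehat p_c}-\sqrt{p_c}|>\tau)\le2e^{-n\tau^2}$. With probability at least $1-\gamma$, all cells therefore satisfy
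$$p_c-D_c\le p_c^-\le p_c\le p_c^+\le p_c+D_c,\qquad D_c=4\tau\sqrt{p_c}+4\tau^2 .$$
On this event, every feasible point of (11) is size-valid, and its objective lies between $S$ and $S+\sum_cD_c$. It remains to exhibit a cheap feasible point.

To *pad by $\theta\in[0,1]$* means to add $\lceil\theta(K-m)\rceil$ random labels to a set of size $m$. This multiplies the miss probability in every cell by at most $1-\theta$ and raises $A$ by at most $\theta+1/N$. A move followed by padding is again a move.

Apply Step 4 above to $\mathcal C'$, with its error rates divided by $1+\xi$. By (1), the true error at each output size is at most $(1+\xi)\delta$. Padding by $\xi/(1+\xi)$ then gives a size-valid resizing. By concavity of $\Phi$, it has
$$S\le(1+\varepsilon)\Phi(S(\mathcal C))+\xi+2/N.$$

For this resizing, define
$$\mu_m=\sum_cp_cT_{cm},\qquad x_m=\sum_cD_cB_{cm},\qquad y_m=\sum_cD_cT_{cm}.$$
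Pad its outputs of size $m$ by $\theta_m=\min\{1,(x_m/\delta+y_m)/\mu_m\}$, taking $\theta_m=1$ if $\mu_m=0$. If $\theta_m=1$, these outputs contribute nothing to the left side of their constraint in (11). Otherwise they contribute at most
$$(1-\theta_m)(\delta\mu_m+x_m)\le\delta(\mu_m-y_m),$$
which is at most their contribution to the right side. Contributions add when several groups reach the same size, so the padded resizing is feasible.

Put $\omega=\tau\sqrt{2J/\delta}$. The Cauchy–Schwarz inequality and $\sum_{c,m}p_cB_{cm}\le\delta$ give
$$\sum_m\frac{x_m}{\delta}\le4\omega+4\omega^2,\qquad\sum_my_m=\sum_cD_c\le4\omega+4\omega^2 .$$
The last padding and the passage from $S$ to the objective thus cost at most $1/N+12(\omega+\omega^2)$ together. This proves the upper bound when $\omega\le1/12$. For larger $\omega$ the stated bound exceeds $1$.

For the converse, let $t=\min\{1/4,1/(8\sqrt{n\delta})\}$. Use only the easy input of Step 5, with $e=\delta$ under $P_0$ and $e=\delta/(1-t)$ under $P_1$. Since $t\le\beta-\delta/N$, label $1$ is most probable under both laws. We have $S_{\rm marg}(P_0)=0$, while validity under $P_1$ forces $S\ge t$. The value of $S$ for a given predictor is the same under both laws. Moreover,
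$$\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)=\frac{\delta t^2}{\beta(1-t)^2}\le8\delta t^2.$$
By Pinsker's inequality, the two sample laws are within total variation $2t\sqrt{n\delta}\le1/4$. The event $S\ge t$ has probability at least $3/4$ under $P_1$, and hence at least $1/2$ under $P_0$. $\square$

### Interpretation of the Price

The table evaluates the three curves, in labels, for $K=1000$ and $\delta=0.1$. By Theorem 2, each entry is within three labels of the true worst case.

| Marginal mean size | Size-valid | Fixed size | Conditional on $X$ |
|---:|---:|---:|---:|
| 1 | 1 | 1 | 251 |
| 2 | 31 | 51 | 252 |
| 10 | 91 | 151 | 259 |
| 100 | 299 | 498 | 340 |

**The familiar routes are not optimal.** Conditional coverage can need a quarter of all labels even when one label suffices marginally. For $s\le\delta$, the fixed-size curve exceeds $\Phi$ by the factor $1/(2\sqrt{\beta\delta})$, which is unbounded as $\delta\to0$. The advantage over conditional coverage ends at $s=1/(4\beta)$. Beyond that point, conditioning on the set size is as costly in the worst case as conditioning on the entire input.

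**The report can be made exact.** If $\beta K$ is an integer, equality $e_m=\delta$ costs nothing further when $P$ is known. First replace each set larger than $\beta K$ by a uniformly random set of size $\beta K$. Then mix each overcovered size $m$ with uniformly random sets of that size, whose coverage is $m/K\le\beta$. Thus $\Phi$ is also the price of making $R(m)$ equal the actual uncertainty at every size.

**Comparisons need a margin.** Suppose two tasks have marginal optima at most $s_1$ and equal to $s_2>s_1$, respectively. Their order survives the honesty requirement whenever $s_2>\Phi(s_1)+1/N$. It can reverse whenever $s_2<\Phi(s_1)-3/N$. To see this, compare the distribution of Step 5 with a single easy input having $e=\delta/(1-s_2)$.

**The error level matters.** The price is for keeping the same level $\delta$. If the original predictor has error $\alpha<\delta$, then (4) shows that a fixed normalized size $\min\{1,S(\mathcal C)/(4(\delta-\alpha))\}$, rounded up, is already valid.

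**The failure probability $\gamma$ is needed.** Suppose a procedure were size-valid for every $P$, with probability taken jointly over calibration and test data. When $Y$ is uniform and independent of $X$, coverage at size $m$ is $m/K$, so the procedure never returns fewer than $\beta K$ labels. Every distribution is absolutely continuous with respect to one of this form, so it never does so under any $P$.

## Conclusion

An uncertainty value built from set size and the nominal error level is honest precisely when coverage holds at every size. We determined the worst-case cost of this requirement to within three labels, together with the costs of fixed-size and input-conditional coverage. Random resizing attains the optimal curve and can be learned from calibration data.

The finite-sample bound has the optimal additive order $(n\delta)^{-1/2}$, up to logarithms, for each fixed leading factor $1+\varepsilon$. We do not know whether that order is attainable with leading factor exactly $1$. The price for $\delta>1/2$ also remains open.
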